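\documentclass{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\xc}{\operatorname{xc}}
\newcommand{\sxc}{\operatorname{sxc}}

\title[Extension Complexity via Barycentric Coordinates]{Maximum Extension Complexity of Families of Polytopes via Barycentric Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Averkov, Kaibel \& Weltge bounded the maximum semidefinite and linear extension complexity of a family of polytopes from below, in terms of the number of its members and their separation in the Hausdorff metric. We give a shorter and more elementary proof of their theorem, with the same constants.

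The idea is to rewrite an extended formulation in barycentric coordinates with respect to a few lifted vertices. The tools are Cramer's rule, the square root of a positive definite matrix and the pigeonhole principle. The proof needs no extremal ellipsoids, no reduction to bounded spectrahedra and no factorizations of slack matrices.
\end{abstract}

\maketitle

\section{Introduction}

Let $\cS^k$ be the space of real symmetric $k \times k$ matrices, and write $A \succeq 0$ if $A \in \cS^k$ is positive semidefinite. For $\ell, m \in \N$, let $\cS^{\ell,m} \subseteq \cS^{\ell m}$ consist of the block-diagonal matrices with $\ell$ blocks of size $m \times m$. An \emph{extended formulation with $\ell$ linear matrix inequalities (LMIs) of size $m$} of a polytope $P \subseteq \R^d$ is a description
\begin{equation}
\label{eqFormulation}
P = \varphi(Q), \qquad Q = \{ x \in \R^n : M(x) \succeq 0 \},
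\end{equation}
by affine maps $\varphi : \R^n \to \R^d$ and $M : \R^n \to \cS^{\ell,m}$. Here $n$ is arbitrary, and the spectrahedron $Q$ may be unbounded or have empty interior. For $\dim(P) \ge 1$, the \emph{semidefinite extension complexity} $\sxc(P)$ is the least possible $m$ when $\ell = 1$, and the \emph{linear extension complexity} $\xc(P)$ is the least possible $\ell$ when $m = 1$.

Rothvo\ss~\cite{Rothvoss13} discovered that polytopes of large linear extension complexity can be found by counting, even though formulations may have arbitrary real coefficients. His argument for $0/1$-polytopes was adapted to polygons by Fiorini, Rothvo\ss\ \& Tiwary~\cite{FRT12} and to semidefinite formulations by Bri\"et, Dadush \& Pokutta~\cite{BDP15}. Averkov, Kaibel \& Weltge~\cite{AKW18} then obtained a bound for general families, which is the subject of this paper. In its statement, $\ball^d$ is the Euclidean unit ball, logarithms have base $2$, and $\dist(P,P')$ is the \emph{Hausdorff distance}: the least $\delta$ such that each point of either polytope lies within Euclidean distance $\delta$ of the other polytope.

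\begin{thm}[{Averkov, Kaibel \& Weltge \cite[Thm.~1]{AKW18}}]
\label{thmMain}
Let $\rho, \Delta > 0$, and let $\cP$ be a finite family of at least two polytopes of positive dimension in $\rho\ball^d$ whose pairwise Hausdorff distances are at least $\Delta$. If all members of $\cP$ admit extended formulations with $\ell$ LMIs of size $m$, then
\begin{equation}
\label{eqMain}
\ell^2 m^4 \ge B := \frac{\log |\cP|}{8d \left( 1 + \log(2\rho/\Delta) + \log\log |\cP| \right)}.
\end{equation}
Consequently, $\max_{P \in \cP} \sxc(P) \ge \sqrt[4]{B}$ and $\max_{P \in \cP} \xc(P) \ge \sqrt{B}$.
\end{thm}

The difficulty in such results is to describe a polytope by a few \emph{bounded} numbers in a way that is stable under perturbation. In~\cite{BDP15} this is done by rescaling a semidefinite factorization of the slack matrix with the help of John's theorem on extremal ellipsoids. Fawzi, Gouveia, Parrilo, Robinson \& Thomas~\cite{FGPRT15} gave another derivation of the rescaling from John's theorem, and Brown, Pashkovich \& Tun\c{c}el~\cite{BPT25} extended it to homogeneous cones using self-concordant barriers. The proof in~\cite{AKW18} works with $Q$ directly. It makes $Q$ bounded by an induction on the dimension, places it between two balls by John's theorem, and makes the LMIs monic by a lemma of Helton \& Vinnikov~\cite{HV07}. It then estimates the operator norms of the resulting maps and, for each value of $n$, compares volumes of balls in a normed space of formulations.

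We do not control the shape of $Q$ at all. Instead, we record the values of $\varphi$ and $M$ at $\ell m^2 + 1$ well-chosen points of $Q$. The values of $\varphi$ are bounded because they lie in $P$. The values of $M$ are positive semidefinite, so they are bounded as soon as their sum has been rescaled to the identity. The same rescaling gives stability, since a small violation of the LMIs can be repaired by adding a small constant to all barycentric coordinates.

The individual ingredients are known. Choosing a basis of maximum determinant goes back to Auerbach; such bases are the barycentric spanners of Awerbuch \& Kleinberg~\cite{AK08}. In \cite{Rothvoss13,BDP15,BPT25} this choice is applied to the constraints of an already rescaled formulation. Making positive semidefinite matrices sum to the identity is a standard normalization of factorizations; see Lee, Wei \& de Wolf~\cite{LWdW17}. Our treatment of their common kernel is akin to the one in~\cite{HV07}. From~\cite{AKW18} we keep the plan of normalizing, comparing and counting, and the idea of restoring feasibility by moving towards a strictly feasible point. The simplification comes from selecting the basis \emph{first}, and among the \emph{lifted vertices}. After that, the standard normalization suffices.

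Sections~\ref{secNormalization} and~\ref{secProof} contain the complete proof, which uses no result of the cited papers. Section~\ref{secApplication} illustrates the count on $0/1$-polytopes.

\subsubsection*{Notation}
We abbreviate
\[
s := \ell m^2 \qquad \text{and} \qquad r := s+1,
\]
so that $\dim(\cS^{\ell,m}) \le s$. Sums without limits run over $i \in [r] := \{1,\dots,r\}$. The identity matrix is $\id$. The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the spectral norm of a matrix. Thus $A + c\,\id \succeq 0$ whenever $A$ is symmetric and $\|A\| \le c$.

\section{Normalization in barycentric coordinates}
\label{secNormalization}

Consider points $p_1,\dots,p_r$ of a polytope $P$ and positive semidefinite matrices $A_1,\dots,A_r \in \cS^{\ell,m}$. Call $\lambda \in \R^r$ \emph{feasible} if $\sum \lambda_i = 1$ and $\sum \lambda_i A_i \succeq 0$. We say that $(p_i,A_i)_{i \in [r]}$ is a \emph{barycentric formulation} of $P$ if
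\begin{enumerate}[(a)]
\item $\sum \lambda_i p_i \in P$ for every feasible $\lambda$, and
\item every point of $P$ equals $\sum \lambda_i p_i$ for some feasible $\lambda \in [-1,1]^r$.
\end{enumerate}
It is \emph{normalized} if, in addition, $\sum A_i = \id$.

\begin{lem}
\label{lemNormalized}
Every non-empty polytope $P$ of the form \eqref{eqFormulation} has a normalized barycentric formulation.
\end{lem}

\begin{proof}
Let $X \subseteq Q$ consist of one preimage of each vertex of $P$, so that $\conv(X) \subseteq Q$ and $\varphi(\conv(X)) = P$. The vectors $(1,M(x))$ with $x \in X$ span a space of some dimension $t \le r$. Fix coordinates on this space, and choose $x_1,\dots,x_t \in X$ for which the determinant of the corresponding $t$ vectors has maximum absolute value. These vectors form a basis. Put $x_i := x_1$ for $t < i \le r$. By Cramer's rule and maximality, each $x \in X$ satisfies
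\begin{equation}
\label{eqCramer}
(1,M(x)) = \sum \lambda_i \, (1,M(x_i)) \qquad \text{for some } \lambda \in [-1,1]^r,
\end{equation}
where we take $\lambda_i = 0$ for $i > t$. By convexity, \eqref{eqCramer} extends to all $x \in \conv(X)$.

Set $p_i := \varphi(x_i)$ and $A_i := M(x_i)$. If $\lambda$ is feasible, then $\sum \lambda_i x_i \in Q$, which gives~(a). For (b), write the given point of $P$ as $\varphi(x)$ with $x \in \conv(X)$, and take $\lambda$ from \eqref{eqCramer}. Then $\lambda$ is feasible, and $z := \sum \lambda_i x_i$ satisfies $M(z) = M(x)$. Hence $M$ is constant on $x + \R(z-x)$, so this set lies in $Q$. Since $P$ is bounded, the affine map $\varphi$ is constant on this set too. Thus $\varphi(x) = \varphi(z) = \sum \lambda_i p_i$.

To normalize, let $\Pi \in \cS^{\ell,m}$ be the orthogonal projection onto the kernel of $\sum A_i$. The matrix $T := \sum (A_i + \Pi)$ is positive definite, and the matrices
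\[
T^{-1/2} (A_i + \Pi) \, T^{-1/2} \in \cS^{\ell,m}
\]
are positive semidefinite with sum $\id$. We use them in place of the $A_i$. This does not change the feasible vectors. Indeed, each $A_i$ is positive semidefinite and therefore vanishes on the kernel of $\sum A_i$. So, for $\sum \lambda_i = 1$, the matrix $\sum \lambda_i (A_i + \Pi) = \Pi + \sum \lambda_i A_i$ is positive semidefinite exactly when $\sum \lambda_i A_i$ is, and congruence by $T^{-1/2}$ does not affect this property.
\end{proof}

\section{Proof of the main theorem}
\label{secProof}

\begin{lem}
\label{lemDistance}
Let $(p_i,A_i)_{i \in [r]}$ and $(p'_i,A'_i)_{i \in [r]}$ be normalized barycentric formulations of polytopes $P, P' \subseteq \rho\ball^d$. If $\|A_i - A'_i\| \le \eps$ and $\|p_i - p'_i\| \le \eps\rho$ for all $i \in [r]$, then $\dist(P,P') \le 3r^2\eps\rho$.
\end{lem}

\begin{proof}
Write a given point $p \in P$ as $p = \sum \lambda_i p_i$ according to (b). Since $\sum A'_i = \id$ and $\|\sum \lambda_i (A'_i - A_i)\| \le r\eps$, we have
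\[
\sum (\lambda_i + r\eps) A'_i = \sum \lambda_i A_i + \Bigl( r\eps\,\id + \sum \lambda_i (A'_i - A_i) \Bigr) \succeq 0.
\]
The coefficients $\lambda_i + r\eps$ add up to $1 + r^2\eps$, so (a) shows that
\[
p' := \frac{1}{1 + r^2\eps} \sum (\lambda_i + r\eps) \, p'_i \in P'.
\]
Clearing the denominator and subtracting $p$, we get
\[
\|p' - p\| = \Bigl\| \sum \lambda_i (p'_i - p_i) + r\eps \sum (p'_i - p') \Bigr\| \le r\eps\rho + 2r^2\eps\rho \le 3r^2\eps\rho.
\]
The same argument applies with $P$ and $P'$ interchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmMain}]
Fix a normalized barycentric formulation of each $P \in \cP$, using Lemma~\ref{lemNormalized}. Positive semidefinite matrices with sum $\id$ have all their entries in $[-1,1]$. So, listing for each $i \in [r]$ the $s$ entries in the blocks of $A_i$ and the $d$ coordinates of $p_i/\rho$, we assign to $P$ a point of the cube $[-1,1]^{r(s+d)}$.

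Let $q := \lfloor 32 d s^3 \rho/\Delta \rfloor$. As $\cP$ has at least two members, $\Delta \le 2\rho$, and hence $q > 24 d s^3 \rho/\Delta$. Divide the cube into $q^{r(s+d)}$ cubes of side length $2/q$. If the points assigned to $P, P' \in \cP$ lie in the same small cube, then $\|A_i - A'_i\| \le 2m/q$ and $\|p_i - p'_i\| \le 2\sqrt{d}\,\rho/q$ for all $i$. Lemma~\ref{lemDistance} with $\eps = 2ds/q$, together with $r \le 2s$, gives
\[
\dist(P,P') \le 24 d s^3 \rho/q < \Delta,
\]
and so $P = P'$. By the pigeonhole principle,
\begin{equation}
\label{eqCount}
|\cP| \le \left( 32 d s^3 \rho/\Delta \right)^{(s+1)(s+d)}.
\end{equation}

With $R := (4\rho/\Delta) \log |\cP| \ge 2$, the assertion \eqref{eqMain} reads $\log |\cP| \le 8ds^2 \log R$. This is clear if $\log |\cP| \le 8ds^2$. Otherwise $R > 32 d s^2 \rho/\Delta \ge s$, so the base in \eqref{eqCount} is at most $R^2$. The exponent is at most $2s \cdot 2ds$. Hence $|\cP| \le R^{8ds^2}$, as required.

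Finally, a formulation can be enlarged by appending zero rows and columns to $M(x)$. We may therefore apply \eqref{eqMain} with $\ell = 1$ and $m = \max_{P \in \cP} \sxc(P)$, and also with $\ell = \max_{P \in \cP} \xc(P)$ and $m = 1$. This gives the last two assertions.
\end{proof}

\section{An application}
\label{secApplication}

The bounds for random $0/1$-polytopes and for integral polygons in \cite[Sec.~4]{AKW18} are deduced there from Theorem~\ref{thmMain}. When $d$ is large, it pays to use \eqref{eqCount} directly.

\begin{cor}
Let $d \ge 16$ and $\sigma := 2^{d/2}/(4\sqrt{d})$. Among the $2^{2^d}$ convex hulls $P$ of subsets of $\{0,1\}^d$, at most $2^{2^{d-1}}$ have positive dimension and satisfy $\xc(P) \le \sigma$. The same holds for the condition $\sxc(P) \le \sqrt{\sigma}$.
\end{cor}

\begin{proof}
As in~\cite{AKW18}, we can take $\rho = \sqrt{d}$ and $\Delta = 1/\sqrt{d}$. Indeed, suppose that $v \in \{0,1\}^d$ does not belong to a non-empty $0/1$-polytope $P'$. The function $y \mapsto \|y - v\|_1$ is affine on $[0,1]^d$ and at least $1$ at the vertices of $P'$. Hence $\|y - v\| \ge 1/\sqrt{d}$ for all $y \in P'$.

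Take $(\ell,m) = (\lfloor \sigma \rfloor, 1)$ for the first claim and $(\ell,m) = (1, \lfloor \sqrt{\sigma} \rfloor)$ for the second, so that $s \le \sigma$. We may assume that the family in question has at least two members. The base in \eqref{eqCount} is at most $32 d^2 \sigma^3 = \frac{1}{2}\sqrt{d} \, 2^{3d/2} \le 2^{2d}$. Since $d \ge 16$ implies $d \le \sigma$, the exponent is at most $4\sigma^2$. Thus the family has at most $2^{8d\sigma^2} = 2^{2^{d-1}}$ members.
\end{proof}

These thresholds exceed those in~\cite{AKW18} by factors of order $\sqrt{d}$ and $\sqrt[4]{d}$, respectively. The gain comes only from not replacing the number of parameters by a multiple of $ds^2$, and it could also be extracted from the proof given there.

\end{document}
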